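# Portmanteau test for multivariate asymmetric power GARCH models: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boubacar Maïnassara, Kadmiri and Saussereau stated that, in a multivariate asymmetric power GARCH model, the autocovariances of the sum of squared residuals are asymptotically normal with a nonsingular covariance matrix. We give a short proof based on one convexity estimate and one orthogonal projection. When the power is estimated, we obtain their theorem in full. When it is known, we obtain the limit law in full, show that the nonsingularity assertion is false as printed, and prove a corrected version.

## 1. Introduction

Multivariate GARCH models describe the joint volatility of several return series. Those with constant conditional correlations (Bollerslev, 1990) are among the most tractable. Francq and Zakoïan (2012) studied an asymmetric version, and Boubacar Maïnassara et al. (2022a) gave each component its own power. The resulting CCC-APGARCH$(p,q)$ model, with $p+q>0$, is

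$$
\begin{cases}
\varepsilon_t=\Lambda_t\bar\eta_t,\qquad \bar\eta_t=R^{1/2}\eta_t,\qquad \Lambda_t=\operatorname{diag}(h_{1t}^{1/2},\dots,h_{dt}^{1/2}),\\[1mm]
\sigma_t=\omega+\sum_{i=1}^qA_ie_{t-i}+\sum_{j=1}^pB_j\sigma_{t-j},\qquad \sigma_{it}=h_{it}^{\delta_i/2}.
\end{cases}\tag{1.1}
$$

The $\eta_t$ are iid in $\mathbb R^d$ with mean $0$ and covariance $I_d$, and $R$ is a correlation matrix. The vector $e_t\in\mathbb R^{2d}$ lists the $(\varepsilon_{it}^+)^{\delta_i}$ and then the $(\varepsilon_{it}^-)^{\delta_i}$, where $x^\pm=\max(\pm x,0)$. The vectors $\omega$ and $\delta$ have positive entries, and the matrices $A_i=(A_i^+,A_i^-)$ and $B_j$ have nonnegative entries. The conditional covariance of $\varepsilon_t$ is $H_t=\Lambda_tR\Lambda_t$.

Li and Mak (1994) proposed to check a fitted volatility model through the autocorrelations of its squared residuals, and Ling and Li (1997) introduced the multivariate statistic used here. Berkes et al. (2003) treated the standard GARCH model. The univariate case of (1.1) is due to Carbon and Francq (2011) for a known power and to Boubacar Maïnassara et al. (2022b) for an estimated one.

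The multivariate case is the subject of Boubacar Maïnassara et al. (2024), cited below as BKS. Their proof, the only one we know, imports a list of moment bounds from the estimation theory. Its longest part is the invertibility of the limiting covariance. This is treated by two term-by-term expansions, which end in root counts of $3(d+1)$ for a known power and $11d+1$ for an estimated one.

Our proof replaces these computations by three observations.

1. In logarithmic coordinates, $\log\sigma_{it}$ is a convex function of the parameter. This yields every derivative bound that we need.
2. By an orthogonal projection, a singular covariance forces a linear combination of lagged squared innovations to equal a derivative of $\log h_{1t}$.
3. Along a half-line, the first side of this identity grows quadratically. By the first observation, the second side grows at most logarithmically.

For an estimated power, this proves Theorem 3.3 of BKS with no root count. For a known power, the nonsingularity assertion of their Theorem 3.1 cannot be proved as printed, because it fails for innovations on a sphere. We prove it under a corrected support condition. A further short argument removes the root count here too when $p>0$ or $d=1$.

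Several ingredients are borrowed. The three-step plan and the representation of the covariance as $\mathbb E[V_tV_t']$ follow Carbon and Francq (2011) and BKS. So does the counting of zeros of a sum of powers, which we need only for a degenerate case with $p=0$. The envelope in (5.1) appears in univariate form in Berkes and Horváth (2004, Lemma 3.4). The log-convexity of sums of exponentials is classical (see Kingman, 1961). Freezing all innovations but one is a standard device in identifiability proofs (see Noh and Lee, 2013).

Section 2 recalls the estimation framework and Section 3 states the results. The counterexamples are in Section 4 and the proofs in Section 5.

## 2. Quasi-maximum likelihood estimation

### 2.1. Estimation with a known power

The parameter $\theta\in\Theta$ collects the entries of $\omega$, the $A_i$ and the $B_j$, and the subdiagonal entries of $R$. Its true value is $\theta_0$. Unless the context indicates otherwise, quantities without an argument are evaluated at the true value. We write $\partial$ for the gradient and $\partial_\mu$ for the derivative in a direction $\mu$.

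Set $z_t=(e_t',\dots,e_{t-q+1}',\sigma_t',\dots,\sigma_{t-p+1}')'$ and $G=(A_1,\dots,A_q,B_1,\dots,B_p)$. Then

$$
\sigma_t=\omega+Gz_{t-1},\qquad e_t=\Upsilon(\bar\eta_t)\sigma_t,\qquad 
\Upsilon(x)=\begin{pmatrix}\operatorname{diag}((x_i^+)^{\delta_i})\\ \operatorname{diag}((x_i^-)^{\delta_i})\end{pmatrix}.\tag{2.1}
$$

Thus $z_t$ is an affine function of $z_{t-1}$, whose linear part $\Gamma_t$ depends only on $\eta_t$.

For $\theta\in\Theta$, let $\sigma_t(\theta)$ be the stationary solution of the second line of (1.1), driven by the observed process. It determines $H_t(\theta)$ and

$$
\ell_t(\theta)=\varepsilon_t'H_t^{-1}(\theta)\varepsilon_t+\log\det H_t(\theta).
$$

A tilde marks the same quantities computed from $\varepsilon_1,\dots,\varepsilon_n$ and fixed initial values. The estimator $\hat\theta_n$ minimizes $\sum_{t=1}^n\tilde\ell_t$ over $\Theta$. With $\mathcal B(\zeta)=I_d-\sum_jB_j\zeta^j$, the assumptions of BKS are the following.

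- **A1.** $\Theta$ is compact and contains $\theta_0$.
- **A2.** The top Lyapunov exponent of $(\Gamma_t)$ is negative, and $\det\mathcal B(\zeta)\neq0$ for $|\zeta|\le1$ and $\theta\in\Theta$.
- **A3.** Each $\bar\eta_{it}$ takes at least three values, and $0<\mathbb P(\bar\eta_{it}>0)<1$.
- **A4.** If $p>0$, then $\sum_i(A_i^++A_i^-)\ne0$, the polynomials $\sum_iA_i^+\zeta^i$, $\sum_iA_i^-\zeta^i$ and $\mathcal B(\zeta)$ are left coprime, and $(A_q,B_p)$ has rank $d$.
- **A5.** $R$ is positive definite throughout $\Theta$.
- **A6.** $\theta_0$ is interior to $\Theta$.
- **A7.** $\mathbb E\|\eta_t\|^4<\infty$.

BKS state the rank condition for the matrix of leading column coefficients. By A6 all entries of the $A_i$ and $B_j$ are positive, so that matrix is $(A_q,B_p)$ up to signs. Note also that A4 and $p+q>0$ give $q\ge1$.

Let $I=\mathbb E[\partial\ell_t\,\partial\ell_t']$ and $J=\mathbb E[\partial^2\ell_t]$. From Boubacar Maïnassara et al. (2022a, Sections 2 and 3) we take only the following conclusions, stated there under A1–A7.

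- **E1.** Model (1.1) has a unique strictly stationary nonanticipative solution. It is ergodic, and $\|\varepsilon_t\|$ has a finite moment of some positive order.
- **E2.** $\hat\theta_n\to\theta_0$ almost surely, and $J$ is positive definite.

As in BKS, whose statements involve $J^{-1}$, these are premises of everything below. For singular innovation laws E2 should be read as an assumption, since A3 concerns only marginals and does not exclude unidentified cases such as $|\varepsilon_{1t}|=|\varepsilon_{2t}|$.

### 2.2. Estimation with an unknown power

The parameter is now $\vartheta=(\theta',\delta')'$, with estimator $\hat\vartheta_n$. Assumptions A1–A7 are imposed on $\vartheta$, together with

- **A8.** The law of $\eta_t$ has a positive density near the origin.

Under A1–A8, statements E1 and E2 hold for $\vartheta$ (Boubacar Maïnassara et al., 2022a, Section 4).

## 3. Diagnostic checking with portmanteau tests

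Throughout, $(\varepsilon_t)$ is the stationary solution of (1.1) and $m\ge1$ is fixed.

### 3.1. Portmanteau test with a known power

Let $S_t(\theta)=\varepsilon_t'H_t^{-1}(\theta)\varepsilon_t-d$, so that $S_t=\eta_t'\eta_t-d$, and let $\mathbb S_t=(S_{t-1},\dots,S_{t-m})'$. The residual autocovariances are

$$
\hat r_l=\frac1n\sum_{t=l+1}^n\tilde S_t(\hat\theta_n)\tilde S_{t-l}(\hat\theta_n),\qquad \hat{\mathbf r}_m=(\hat r_1,\dots,\hat r_m)'.
$$

With $L_t=\Lambda_tR^{1/2}$, define the symmetric matrix $M_t(\mu)=L_t^{-1}(\partial_\mu H_t)(L_t')^{-1}$. It depends only on the innovations before time $t$. At the true value,

$$
\partial_\mu S_t=-\eta_t'M_t(\mu)\eta_t,\qquad
\partial_\mu\ell_t=\operatorname{Tr}M_t(\mu)-\eta_t'M_t(\mu)\eta_t,\qquad
\mu'J\nu=\mathbb E\operatorname{Tr}\{M_t(\mu)M_t(\nu)\}.\tag{3.1}
$$

For the last identity, differentiate $\partial_\mu\ell_t=\operatorname{Tr}\{H_t^{-1}(\partial_\mu H_t)H_t^{-1}(H_t-\varepsilon_t\varepsilon_t')\}$ and note that $H_t-\varepsilon_t\varepsilon_t'$ has conditional mean zero. Define $\kappa$, $C_m$ and $\Sigma$ by

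$$
\kappa=\mathbb ES_t^2,\qquad C_m\mu=-\mathbb E[\mathbb S_t\operatorname{Tr}M_t(\mu)],\qquad \Sigma=-J^{-1}\mathbb E[\partial\ell_t\,S_t\mathbb S_t'].\tag{3.2}
$$

These are the quantities of BKS in another notation. Their finiteness follows from Lemma 5.2.

The following conditions are used only for invertibility.

- **N1.** No symmetric matrix $Q$ satisfies $\eta_t'Q\eta_t=1$ almost surely.
- **N2.** The matrix $(A_q,B_p)$, with $B_p$ omitted if $p=0$, has rank $d$.
- **N3.** The support of $\bar\eta_t$ contains $3(d+1)$ points of a half-line $\{a+yb:y>0\}$, where $b\neq0$ and $a_ib_i=0$ for all $i$.

**Theorem 3.1.** *Under A1–A7,*

$$
\sqrt n\,\hat{\mathbf r}_m\xrightarrow{\ \mathrm d\ }\mathcal N(0,D),\qquad D=\kappa^2I_m+C_mJ^{-1}IJ^{-1}C_m'+C_m\Sigma+\Sigma'C_m'.\tag{3.3}
$$

*The matrix $D$ is nonsingular if N1 holds together with N2 or N3. In particular, N1 alone suffices when $p>0$, and no additional condition is needed when $d=1$.*

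The last sentence holds because N2 is part of A4 when $p>0$. When $d=1$, A3 gives N1 and A6 gives N2.

**Remark 3.1.** In place of N1–N3, BKS assume **A9**: for $d\geq2$, the innovation has more than $3(d+1)$ values of each sign. Taken literally, this is insufficient (Section 4).

Their proof uses A9 by moving one component while the others stay fixed. Suppose therefore that, for each $i$, these values of $\eta_{it}$ occur on a line parallel to the $i$th axis, as happens for independent components. Then N1 holds. Indeed, if $x'Qx=1$ on the support, three points on the $i$th line force $Q_{ii}=0$, and then $1=\mathbb E[\eta_t'Q\eta_t]=\operatorname{Tr}Q=0$. Under this reading, Theorem 3.1 contains theirs whenever the rank condition of A4 is in force.

Condition N3 serves for $p=0$, where A4 imposes nothing. It describes lines along which the equation studied by BKS does have the $3(d+1)$ terms that they count. Both N1 and N3 hold whenever the support of $\eta_t$ has an interior point.

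We make no invertibility claim if N1 fails, or if N2 and N3 both fail. In each of these situations $D$ can be singular.

As in BKS, let $\hat D$ be obtained by replacing the expectations in $I$, (3.1) and (3.2) with sample means of the tilde quantities at $\hat\theta_n$.

**Theorem 3.2.** *Under A1–A7, $\hat D\to D$ almost surely. If $D$ is nonsingular, then*

$$
n\,\hat{\mathbf r}_m'\hat D^{-1}\hat{\mathbf r}_m\xrightarrow{\ \mathrm d\ }\chi^2_m,
$$

*and the autocorrelations $\hat\rho_m=\hat{\mathbf r}_m/\hat r_0$ satisfy $\sqrt n\,\hat\rho_m\xrightarrow{\ \mathrm d\ }\mathcal N(0,D/\kappa^2)$.*

### 3.2. Portmanteau test with an unknown power

Keep the definitions of Section 3.1, with $\vartheta$ in place of $\theta$.

**Theorem 3.3.** *Under A1–A8, the convergence (3.3) holds, the matrix $D$ is nonsingular, and the conclusions of Theorem 3.2 hold.*

This contains Theorems 3.3 and 3.4 of BKS. Their assumption A9′, which asks for more than $11d+1$ values of each sign, plays no role.

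## 4. Two counterexamples for a known power

Take $d=2$, $p=0$, $q=1$, $\delta=(1,1)'$, $\omega=(2,1)'$ and correlation $1/2$. Let every entry of $A_1$ equal a small $\alpha>0$. Then $\sigma_{1t}-\sigma_{2t}=1$.

The two innovation laws below are bounded, so A2 holds for small $\alpha$. The rest of A1–A7 is immediate when $\Theta$ is a small ball. Each component of $\eta_t$ takes infinitely many values of each sign, so A9 holds as printed.

Both models are identified and have $J>0$, because the entries of $e_t$ satisfy no affine relation. To see this, suppose $c_0+c_+'\varepsilon_t^++c_-'\varepsilon_t^-=0$. In both examples $\bar\eta_t$ fills an arc of an ellipse in the negative quadrant, which forces $c_0=0$ and $c_-=0$. The values of $\varepsilon_t$ in the positive quadrant span $\mathbb R^2$, so $c_+=0$.

**Example 4.1 (N1 fails).** Let $\eta_t$ be uniform on the circle of radius $\sqrt2$. Then $S_t=0$, so $\kappa=0$, $C_m=0$ and $D=0$. The same happens for the sphere of radius $\sqrt d$ in any dimension $d\ge2$, whatever the orders.

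**Example 4.2 (N1 holds, N2 and N3 fail).** Let $v=(1,1)'/\sqrt2$ and $w=(1,-1)'/\sqrt2$, and let $\phi$ be uniform on $\{\pi/4<|\phi|<\pi/3\}$. Put $c_1=\mathbb E\cos\phi$ and $c_2=-\mathbb E\cos2\phi$, so that $0<c_2<1/2<c_1$. Let

$$
\eta_t=\begin{cases}r(c_2/c_1)\,v&\text{with probability }c_1^2/(c_1^2+c_2),\\ r(-v\cos\phi+w\sin\phi)&\text{otherwise.}\end{cases}
$$

This law is centered, and its covariance is $I_2$ for a suitable $r>0$. It satisfies N1, because the only conic containing the arcs is their circle, which misses the atom.

At the atom, $\bar\eta_t=(c,c)'$ for some $c>0$. Elsewhere $\bar\eta_t=-r(\cos(\phi+\pi/6),\cos(\phi-\pi/6))'$ has negative entries. The indicator $\chi_t$ of the atom therefore satisfies

$$
\chi_t=(\varepsilon_{1t}^+-\varepsilon_{2t}^+)/c,\qquad \chi_{t-1}\sigma_t=\chi_{t-1}\omega+A_1^+\varepsilon_{t-1}^+ .
$$

Since $S_t$ is affine in $\chi_t$, the vector $S_{t-1}\sigma_t$ is affine in $e_{t-1}$. Hence it equals $-2\partial_\mu\sigma_t$ for some direction $\mu$ that leaves $R$ fixed, and $M_t(\mu)=-S_{t-1}I_2$.

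Take $m=1$. Then (3.1) and (3.2) give $J\mu=C_1'$ and $\partial_\mu\ell_t=S_tS_{t-1}$. Consequently $D=\mathbb E(S_tS_{t-1}-\partial_\mu\ell_t)^2=0$. So adding $\kappa>0$ to A9 would not repair the printed statement.

## 5. Appendix: Proofs of the main results

We treat both settings together and write $\vartheta$ for the parameter, with $\delta$ held fixed if it is known. The letter $K$ denotes constants and $K_0$ denotes almost surely finite random variables. Neither depends on $t$ or $\vartheta$.

### 5.1. Preliminaries

By A2 and A6, there are $\varrho\in(0,1)$ and a compact neighborhood of $\vartheta_0$ on which all entries of $\omega,A_i,B_j$ are positive and $\det\mathcal B(\zeta)\ne0$ for $|\zeta|\le1/\varrho$. We work in this neighborhood. Write $\mathcal B(\zeta)^{-1}=\sum_{j\ge0}\Psi_j\zeta^j$. By Cauchy's formula, $\Psi_j$ and its first two derivatives in $\vartheta$ are $O(\varrho^j)$ uniformly.

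Fix $c$ larger than every $\delta_i$ in the neighborhood and set

$$
W_t=3+\sum_{j\ge1}\varrho^j\|\varepsilon_{t-j}\|^c .
$$

By E1 and the subadditivity of $x\mapsto x^s$, we can fix $s\in(0,1)$ with $\mathbb EW_t^s<\infty$. We have

$$
\sigma_t(\vartheta)=\sum_{j\ge0}\Psi_j\Big(\omega+\sum_{i=1}^qA_ie_{t-j-i}\Big),\qquad K^{-1}\le\sigma_{it}(\vartheta)\le KW_t,\tag{5.1}
$$

and the series may be differentiated twice term by term.

**Lemma 5.1.** *For every $\tau>0$ there is a closed ball $\mathcal V$ centered at $\vartheta_0$ on which*

$$
\|\partial\log h_{it}(\vartheta)\|\le K\log W_t,\qquad 
\|\partial^2\log h_{it}(\vartheta)\|+\frac{h_{it}(\vartheta_0)}{h_{it}(\vartheta)}\le KW_t^\tau .
$$

*These bounds hold for every sequence of observations with $W_t<\infty$.*

*Proof.* Use coordinates $\xi$ in which the entries of $\omega,A_i,B_j$ are replaced by their logarithms. Each $\Psi_j$ is a sum of products of $B_1,\dots,B_p$, and $x^{\delta_i}=\exp(\delta_i\log x)$ for $x>0$. Hence (5.1) writes $\sigma_{it}$ as a sum of exponentials of linear forms in $\xi$. By Hölder's inequality, $f=\log\sigma_{it}$ is convex.

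By (5.1), $|f|\le K\log W_t$ on a ball of some radius $3r$ around $\xi_0$. For a unit vector $v$, convexity gives $r\,\partial_vf(\xi)\le f(\xi+rv)-f(\xi)$. So there is a constant $K_1$ with $\|\partial f\|\le K_1\log W_t$ on the ball of radius $2r$.

Now apply $x^2\le \exp(x)+\exp(-x)$ to each exponential in the sum. On the ball of radius $r$, and for $0<\beta\le r$, this gives

$$
0\le\partial_v^2f\le\frac{\partial_v^2\sigma_{it}}{\sigma_{it}}\le\frac{\sigma_{it}(\xi+\beta v)+\sigma_{it}(\xi-\beta v)}{\beta^2\sigma_{it}(\xi)}\le\frac2{\beta^2}W_t^{K_1\beta}.
$$

Choose $\beta\le\tau/K_1$. Since $\log h_{it}=2f/\delta_i$ and the change of coordinates is smooth, both derivative bounds follow. The first one gives $h_{it}(\vartheta_0)/h_{it}(\vartheta)\le W_t^{K\|\vartheta-\vartheta_0\|}$, and it remains to shrink the ball. ∎

Fix $\mathcal V$ corresponding to $\tau=s/12$. Call *basic term at time $t$* any of the following functions of $\vartheta$: the constant $1$, $S_t$, and the entries of $\partial S_t$, $\partial\ell_t$, $\partial^2\ell_t$ and $M_t(\mu)$, where $\mu$ is a coordinate direction.

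**Lemma 5.2.** *Let $\pi_t$ be the product of two basic terms at time $t$ and one at time $t-l$, with $l\geq1$. Then $\mathbb E\sup_{\mathcal V}|\pi_t|<\infty$. Almost surely, for every sequence $\vartheta_n\to\vartheta_0$,*

$$
\frac1n\sum_{t=1}^n\pi_t(\vartheta_n)\to\mathbb E\pi_t(\vartheta_0).
$$

*Proof.* Put $u_t=\Lambda_t^{-1}(\vartheta)\varepsilon_t$ and $F_t=\frac12\operatorname{diag}(\partial_\mu\log h_{it})$. Then $\partial_\mu u_t=-F_tu_t$, and

$$
S_t=u_t'R^{-1}u_t-d,\qquad \ell_t=S_t+d+\sum_i\log h_{it}+\log\det R,
$$

$$
M_t(\mu)=R^{-1/2}(F_tR+RF_t+\partial_\mu R)R^{-1/2}.
$$

So each basic term is a polynomial with bounded coefficients, of degree at most two in $u_t$ and at most two in the first and second derivatives of the $\log h_{it}$. Since $u_{it}^2=\bar\eta_{it}^2\,h_{it}(\vartheta_0)/h_{it}(\vartheta)$, Lemma 5.1 bounds each of its monomials on $\mathcal V$ by

$$
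X_t=K(1+\|\eta_t\|^2)W_t^{s/4}.
$$

Since $\eta_t$ is independent of the past, A7 gives $\mathbb EX_t^2<\infty$ and

$$
\mathbb E[X_t^2X_{t-l}]\le K\,\mathbb E[W_t^{s/2}X_{t-l}]\le K(\mathbb EW_t^s\;\mathbb EX_t^2)^{1/2}<\infty .\tag{5.2}
$$

This proves the first assertion. For the second, apply the ergodic theorem to $\pi_t(\vartheta_0)$ and to $\sup_{\|\vartheta-\vartheta_0\|\le r}|\pi_t(\vartheta)-\pi_t(\vartheta_0)|$. The mean of this supremum tends to $0$ with $r$, by dominated convergence. ∎

### 5.2. Proof of Theorem 3.1

Everything up to and including (5.6) is valid whether the power is known or estimated.

**(i) The initial values are negligible.**

Let $\Delta_t=\sigma_t-\tilde\sigma_t$. For $t>\max(p,q)$ we have $\Delta_t=\sum_jB_j\Delta_{t-j}$. Hence $\Delta_t=\sum_{j=1}^{\max(p,q)}\Psi_{t-j}v_j$ for such $t$, where the $v_j$ are random smooth functions of $\vartheta$. It follows that $\|\Delta_t\|+\|\partial\Delta_t\|\le K_0\varrho^t$ on $\mathcal V$.

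Both $\sigma_{it}$ and $\tilde\sigma_{it}$ are at least $K^{-1}$, and

$$
\partial\log\sigma_{it}-\partial\log\tilde\sigma_{it}=(\partial\Delta_{it}-\Delta_{it}\,\partial\log\sigma_{it})/\tilde\sigma_{it}.
$$

Therefore

$$
|\tilde u_{it}-u_{it}|\le K_0\varrho^t|u_{it}|,\qquad \|\partial\log\tilde h_{it}-\partial\log h_{it}\|\le K_0\varrho^t\log W_t .
$$

By their polynomial form, the basic terms other than the entries of $\partial^2\ell_t$ differ from their tilde versions by at most $K_0\varrho^tX_t$. If the product $\pi_t$ involves only such terms, then by (5.2)

$$
\sum_{t>l}\sup_{\mathcal V}|\tilde\pi_t-\pi_t|\le K_0\sum_{t>l}\varrho^tX_t^2X_{t-l}<\infty\quad\text{a.s.}\tag{5.3}
$$

**(ii) Limit law of $\sqrt n\,\hat{\mathbf r}_m$.**

Let $\psi_t=(S_t\mathbb S_t',\partial\ell_t')'$. By (3.1) and Lemma 5.2, $\psi_t(\vartheta_0)$ is a stationary, ergodic, square integrable martingale difference. The central limit theorem holds for every such sequence (Billingsley, 1961).

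The mean Jacobian of $\psi_t$ at $\vartheta_0$ has blocks $C_m$ and $J$. Indeed, $\mathbb E[S_t\,\partial S_{t-l}]=0$, and $\partial_\mu S_t$ has conditional mean $-\operatorname{Tr}M_t(\mu)$.

By E2 and A6, almost surely $\sum_{t\le n}\partial\tilde\ell_t(\hat\vartheta_n)=0$ for large $n$. Apply (5.3), then the mean value theorem to each coordinate, then Lemma 5.2. Almost surely,

$$
\begin{pmatrix}\sqrt n\,\hat{\mathbf r}_m\\0\end{pmatrix}
=\frac1{\sqrt n}\sum_{t=1}^n\psi_t(\vartheta_0)+\left\{\begin{pmatrix}C_m\\J\end{pmatrix}+o(1)\right\}\sqrt n(\hat\vartheta_n-\vartheta_0)+o(1).
$$

Solving the lower block and substituting in the upper one gives

$$
\sqrt n\,\hat{\mathbf r}_m=\frac1{\sqrt n}\sum_{t=1}^nV_t+o_{\mathbb P}(1),\qquad V_t=S_t\mathbb S_t-C_mJ^{-1}\partial\ell_t .
$$

The $S_t$ are iid and centered, so $\mathbb E[S_t^2\mathbb S_t\mathbb S_t']=\kappa^2I_m$ and $\mathbb E[V_tV_t']=D$. This proves (3.3).

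**(iii) Invertibility of $D$.**

*Reduction to one identity.* Assume N1, and suppose that $\lambda'D\lambda=0$ for some $\lambda\ne0$. Put

$$
Z_t=\lambda'\mathbb S_t,\qquad \mu=J^{-1}C_m'\lambda,\qquad P_t=Z_tI_d+M_t(\mu).
$$

By (3.1), $0=\lambda'V_t=\eta_t'P_t\eta_t-\operatorname{Tr}P_t$ almost surely. Since $P_t$ is independent of $\eta_t$, we get $\operatorname{Tr}P_t=0$ almost surely. Otherwise some value of $P_t/\operatorname{Tr}P_t$ would violate N1.

Next, (3.1) and (3.2) give $\mathbb E\operatorname{Tr}\{P_tM_t(\mu)\}=-\lambda'C_m\mu+\mu'J\mu=0$. Hence

$$
\mathbb E\operatorname{Tr}P_t^2=\mathbb E[Z_t\operatorname{Tr}P_t]=0 .
$$

Thus $P_t=0$, that is, $\partial_\mu H_t=-Z_tH_t$. Let $k$ be the largest index with $\lambda_k\neq0$. The first diagonal entry at time $t=k$ gives, almost surely,

$$
Z_k+\partial_\mu\log h_{1k}=0,\qquad\text{where } Z_k=\lambda_kS_0+\sum_{j=1}^{k-1}\lambda_jS_{k-j}.\tag{5.4}
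$$

*Growth along a half-line.* Freeze all $\eta_t$ with $t\neq0$, give $\bar\eta_0$ an arbitrary value $x\in\mathbb R^d$, and compute $\varepsilon_0,\dots,\varepsilon_{k-1}$ from (1.1). Then $Z_k+\partial_\mu\log h_{1k}$ becomes a function $g(x)$.

Let $e$ range over the entries of $e_0,\dots,e_{k-1}$. By (5.1), $\sigma_{1k}$ and $\partial_\mu\sigma_{1k}$ are affine in the quantities $e$ and $e\log e$, with $0\log0=0$. The terms $e\log e$ occur only if the power is estimated. In particular $g$ is continuous. By (5.4) and Fubini's theorem, we can choose the frozen values so that $W_0<\infty$ and $g$ vanishes on the support of $\bar\eta_0$.

Take $x=a+yb$ with $y>0$, $b\ne0$ and $a_ib_i=0$ for all $i$. By (2.1) and induction on time,

$$
\text{each }e\text{ is a nonnegative linear combination of }1,y^{\delta_1},\dots,y^{\delta_d}.\tag{5.5}
$$

So $W_k$ grows at most polynomially in $y$, and Lemma 5.1 gives $\partial_\mu\log h_{1k}=O(\log y)$. Since $S_0=x'R^{-1}x-d$,

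$$
g(a+yb)\sim\lambda_k\,(b'R^{-1}b)\,y^2\qquad(y\to\infty).\tag{5.6}
$$

*Known power, under N3.* By (5.5), the function $\sigma_{1k}\,g=Z_k\sigma_{1k}+(2/\delta_1)\partial_\mu\sigma_{1k}$ is a linear combination of the powers $y^{j+\gamma}$, with $j\in\{0,1,2\}$ and $\gamma\in\{0,\delta_1,\dots,\delta_d\}$. By (5.6) it is not identically zero. A nonzero combination of $N$ real powers has at most $N-1$ positive zeros: divide by one power, apply Rolle's theorem and use induction. Here $N\le3(d+1)$, which contradicts N3.

*Known power, under N2.* We extend (5.4) to an initial state from which $\eta_0$ has no effect on the volatility. Write a dot for $\partial_\mu$. Differentiating the second line of (1.1) gives

$$
\dot\sigma_t=\dot\omega+\dot Gz_{t-1}+\sum_jB_j\dot\sigma_{t-j}.\tag{5.7}
$$

The vector $z_t$ is not confined to an affine hyperplane. Otherwise some direction $\nu\ne0$ leaving $R$ fixed would satisfy $\partial_\nu\omega+(\partial_\nu G)z_t=0$ for all $t$. The stable recursion (5.7), written for $\nu$, would then have zero input. Its stationary solution $\partial_\nu\sigma_t$ would vanish, giving $\nu'J\nu=0$, contrary to E2.

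Let $Y=(z_{-1},\dot\sigma_{-1},\dots,\dot\sigma_{-p})$, which is independent of $\eta_0,\dots,\eta_{k-1}$. Given these innovations, (2.1) and (5.7) express $\sigma_{1k}$ and $\dot\sigma_{1k}$ as affine functions of $Y$, while $Z_k$ does not involve $Y$. So for almost every $(\eta_0,\dots,\eta_{k-1})$, identity (5.4), in the form

$$
Z_k\,\sigma_{1k}+(2/\delta_1)\,\dot\sigma_{1k}=0,\tag{5.8}
$$

holds on the whole affine hull of the support of $Y$.

By the preceding paragraph on $z_t$, this hull contains a point with any prescribed real value of $z_{-1}$. By N2, we can prescribe $A_qe_{-q}+B_p\sigma_{-p}=-\omega$ and set all other blocks of $z_{-1}$ to zero.

Started from such a point, (2.1) gives $\sigma_0=0$ and $z_0=0$, whatever the value of $\eta_0$. Hence neither $\sigma_{1k}$ nor $\dot\sigma_{1k}$ depends on $\eta_0$, and $\sigma_{1k}\ge\omega_1>0$. By (5.8), $S_0$ is almost surely a function of $\eta_1,\dots,\eta_{k-1}$. By independence it is constant, so $\eta_0'\eta_0=d$ almost surely. This contradicts N1. ∎

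### 5.3. Proof of Theorem 3.2

Every sample mean entering $\hat D$ is a finite sum of means of products $\tilde\pi_t(\hat\vartheta_n)$ that do not involve $\partial^2\ell_t$. By (5.3), Lemma 5.2 and E2, we have $\hat D\to D$ and $\hat r_0\to\kappa$ almost surely. If $D$ is nonsingular then $\kappa>0$, since $S_t=0$ would give $D=0$. Both limits follow from (3.3) and Slutsky's lemma. ∎

### 5.4. Proof of Theorem 3.3

Steps (i) and (ii) give (3.3). By A8 the support of $\eta_t$ contains $0$, so N1 holds.

Suppose that $D$ is singular, and consider the function $g$ of step (iii) with $a=0$ and any $b\neq0$. By (5.5), each $e$ is either identically zero or positive and real analytic in $y>0$. Hence $y\mapsto g(yb)$ is real analytic on $(0,\infty)$. By A8 it vanishes for all small $y$, so it vanishes identically. This contradicts (5.6).

The argument of Section 5.3 applies unchanged. ∎
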